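\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\relb}{\mathbf{B}}
\newcommand{\reld}{\mathbf{D}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\jw}{\mathsf{jw}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\home}{\mathsf{home}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Ck}{\mathcal{C}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\res}{\upharpoonright}

\title{The Exact Power of Bounded-Width Judgement Proofs\\
for Quantified Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
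\maketitle

\begin{abstract}
Chen introduced a proof system for refuting instances of the quantified
constraint satisfaction problem, and showed that proofs of width $k$ suffice
for prenex sentences of Q-width at most $k$. We determine exactly when proofs
of width $k$ suffice. Fix $k\geq 1$ and a sentence, prenex or not, built from
relational atoms by conjunction and quantification. We prove that the sentence
has a refutation of width at most $k$ on every finite structure falsifying it
if and only if, after deletion of some redundant atoms, it has a certain
decomposition into sets of at most $k$ variables. For a prenex sentence, this
happens precisely when the sentence is equivalent to a quantified conjunctive
sentence of width at most $k$, and precisely when it is definable on finite
structures in infinitary counting logic of width $k$. In particular, the
minimum first-order width of a quantified conjunctive sentence is computable
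even when relation symbols are repeated.
\end{abstract}

\section{Introduction}

\paragraph{\bf Background.}
Local consistency is a basic method of reasoning about constraints. For a
fixed $k$, one derives constraints on at most $k$ variables at a time, and
rejects the instance if an empty constraint appears. This amounts to a
polynomial-time search for a refutation of width $k$~\cite{AKV}. For
conjunctive queries, that is, for sentences built with $\wedge$ and $\exists$,
it is known exactly when the method is complete. Dalmau, Kolaitis, and
Vardi~\cite{DKV} showed that it decides a query whose core has treewidth less
than $k$, and Atserias, Bulatov, and Dalmau~\cite{ABD} proved the converse.
Greco and Scarcello~\cite{GS} extended this equivalence to the situation in
which constraints may be derived only on prescribed sets of variables.

The \emph{quantified constraint satisfaction problem (QCSP)} permits universal
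quantifiers as well; its sentences are called \emph{qc-sentences}. Following
earlier work on consistency for this problem~\cite{CD05}, Chen~\cite{Chen14}
introduced \emph{judgement proofs}, a sound and complete refutation system that
works directly on non-prenex sentences. An instance without a refutation of
width at most $k$ is called \emph{$k$-judge-consistent}. Chen proved that this
property is decidable in polynomial time for fixed $k$, and that it coincides
with truth when the sentence is prenex and has \emph{Q-width} at most $k$
\cite[Theorems 5.4 and 5.5]{Chen14}. Here, Q-width is the larger of the maximum
arity and the width measure of Chen and Dalmau~\cite{CD16}. This condition is
sufficient but not necessary, and it does not apply to non-prenex sentences.

A related line of work concerns the \emph{width} of a sentence, the largest
number of free variables in a subformula. Chen and Mengel~\cite{CM} showed how
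to minimize width with respect to a set of standard rewriting rules. Recently,
Chen, Mogavero, and Thompson~\cite{CMT} proved that, for a qc-sentence in which
no relation symbol is repeated, these rules attain the minimum width among all
equivalent first-order sentences. They conjectured that the same holds for all
qc-sentences, once one passes to a suitable core. For conjunctive queries, this
is a theorem of Bova and Chen~\cite{BC}.

\paragraph{\bf Contributions.}
We replace the Q-width condition by one that is necessary and sufficient. It
applies to every qc-sentence and to each individual $k\geq 1$, with no
restriction on arity, on repeated relation symbols, or on the position of the
quantifiers.

In Section~\ref{sect:decomp}, we associate a forest of hypergraphs to each set
of atoms of a sentence. A \emph{$k$-decomposition} consists of tree
decompositions of these hypergraphs in which each bag has at most $k$
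variables, all free at a common location of the sentence. Our main theorem
(Theorem~\ref{thm:main}) states that $k$-judge-consistency coincides with truth
on all finite structures exactly when some set of atoms that is equivalent to
the whole sentence has a $k$-decomposition. We call the least such $k$ the
\emph{judge width} of the sentence. There are sentences of judge width $2$ and
arbitrarily large Q-width (Example~\ref{ex:grid}).

We draw two consequences. Deciding whether the judge width is at most a given
number is NP-complete (Theorem~\ref{thm:np}). Also, when the judge width
$w\geq 2$ exceeds the number of variables in each atom, the smallest
refutations, of any width, have worst-case size $\Theta(N^w)$ on structures
with at most $N$ elements per sort (Theorem~\ref{thm:size}).

In Section~\ref{sect:prenex}, we show that the judge width of a prenex sentence
is a semantic invariant (Theorem~\ref{thm:prenex}). It is at most $k$ exactly
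when the sentence is equivalent to a qc-sentence of width at most $k$, and
exactly when the sentence can be defined on finite structures in width $k$
using negation, equality, counting quantifiers, and infinitary connectives.
Thus $k$-judge-consistency decides every prenex qc-sentence that has such a
definition, without having to find the definition. This also proves the
conjecture of~\cite{CMT}, where a core is taken to be any minimal equivalent
set of atoms (Corollary~\ref{cor:core}). It further shows that prenexing never
increases judge width and that all prenex forms of a sentence have the same
judge width. Prenexing can decrease it by an arbitrary amount
(Example~\ref{ex:nonprenex}).

Several ingredients come from earlier work. Our hypergraphs are a version of
the regions of~\cite{CM,CMT}, which are in turn related to the measures
of~\cite{CD16,Chen17}. The restriction on bags is that of the tree projections
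studied in~\cite{GS}, and for sentences without universal quantifiers our main
theorem is essentially an instance of the result proved there. Products have
been used to handle repeated relation symbols in~\cite{Grohe,ChenMarx}. The
lower bound for judgement proofs starts from Otto's hypergraph
covers~\cite{Otto}, and the one for counting logic adapts the construction of
Cai, F\"urer, and Immerman~\cite{CFI}. The work here lies in making these
constructions withstand universal quantification and repeated symbols with no
loss in the value of $k$.

\section{Preliminaries}

We write $f\res U$ for the restriction of a mapping $f$ to $U$, and use the
same notation for sets of mappings. We write $[m]$ for $\{1,\ldots,m\}$.

\paragraph{\bf First-order logic.}
As in~\cite{Chen14}, logic is relational and multi-sorted. Signatures are
finite, and every sort $B_s$ of a structure $\relb$ is non-empty. A
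\emph{qc-formula} is built from atoms $R(v_1,\ldots,v_r)$ and the true sentence
$\top$ using $\wedge$, $\exists$, and $\forall$; it contains no equalities. The
set of variables of an atom $\alpha$ is $\vars(\alpha)$. The \emph{width} of a
formula is the maximum of $|\free(\theta)|$ over its subformulas $\theta$. A
qc-sentence that holds in each of several structures holds in their direct
product, and it remains true when tuples are added to relations.

\begin{theorem}[Bova and Mogavero~\cite{BM}]\label{thm:BM}
A qc-sentence entails another on all structures if and only if it does so on
all finite structures. The problem of deciding such entailments is in NP.
\end{theorem}

This is proved in~\cite{BM} for one sort, which implies the general case.
Indeed, a one-sorted structure becomes multi-sorted when a copy of its universe
is used for each sort. A multi-sorted structure becomes one-sorted on the
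universe $\prod_s B_s$ when each argument of a relation reads only the
coordinate of its own sort. Both translations preserve finiteness and the truth
values of well-sorted qc-sentences.

\paragraph{\bf Judgement proofs.}
We recall the system of~\cite{Chen14}. Let $\phi$ be a qc-sentence and let
$\relb$ be a structure. A \emph{location} $i$ is a node of the syntax tree of
$\phi$, and $\phi(i)$ is the subformula there. A \emph{constraint} $(V,F)$
consists of a set $V$ of variables and a set $F$ of assignments on $V$. A
\emph{judgement} $(i,V,F)$ places a constraint at a location $i$ with
$V\subseteq\free(\phi(i))$. A \emph{judgement proof} is a finite sequence of
judgements obtained by the following rules.
\begin{itemize}
\item (atom) If $\phi(i)$ is an atom, derive at $i$ the constraint that it
defines over $\relb$.
\item (projection) From $(i,V,F)$, derive $(i,U,F\res U)$ for $U\subseteq V$.
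\item (join) From $(i,U_1,F_1)$ and $(i,U_2,F_2)$, derive $(i,U_1\cup U_2,F)$,
where $F$ consists of all $f$ with $f\res U_1\in F_1$ and $f\res U_2\in F_2$.
\item (flow) From $(i,V,F)$, derive $(j,V,F)$ if $j$ is the parent or a child
of $i$ and $V\subseteq\free(\phi(j))$.
\item ($\forall$-elimination) Let $j$ be the child of $i$, where
$\phi(i)=\forall y\,\phi(j)$. From $(j,V,F)$ with $y\in V$, derive
$(i,V\setminus\{y\},F')$, where $F'$ consists of the assignments all of whose
extensions to $V$ lie in $F$.
\end{itemize}
The \emph{width} of a proof is the largest $|V|$ occurring in it. A
\emph{refutation} is a proof containing a judgement with $F=\emptyset$; one
exists exactly when $\relb\not\models\phi$ \cite[Theorem 3.6]{Chen14}.

Throughout, $k\geq 1$. The instance $(\phi,\relb)$ is
\emph{$k$-judge-consistent} if it has no refutation of width at most $k$. We
say that $k$-judge-consistency \emph{decides} $\phi$ if, for every finite
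$\relb$, the instance $(\phi,\relb)$ is $k$-judge-consistent exactly when
$\relb\models\phi$. The least such $k$ is the \emph{judge width} $\jw(\phi)$.

\paragraph{\bf Tree decompositions.}
A \emph{tree decomposition} of a hypergraph is a tree whose nodes carry sets of
vertices, called \emph{bags}, such that every edge is contained in a bag and,
for every vertex, the nodes whose bags contain it form a non-empty subtree. The
treewidth is less than $k$ if there is a tree decomposition whose bags have
size at most $k$.

\section{Decompositions}\label{sect:decomp}

Fix a qc-sentence $\phi$. Let $\At$ be its set of atom occurrences, which we
call simply atoms; we disregard the trivial case $\At=\emptyset$. We assume
that no variable is quantified twice. This loses nothing: renaming bound
variables induces a bijection of the free variables at each location, these
bijections agree on the variables free at two adjacent locations, and so
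proofs are carried over with the same width and size.

We identify the variables with $1,\ldots,n$ in such a way that $u<v$ whenever
the quantifier of $v$ is in the scope of that of $u$. For $C\subseteq\At$ and
$0\leq t\leq n$, put
\[
\langle C\rangle_t \;=\; Q_{t+1}\cdots Q_n\bigwedge_{\alpha\in C}\alpha ,
\]
where $Q_v$ is the quantification $\exists v$ or $\forall v$ that occurs in
$\phi$. For $S\subseteq\At$, let $\phi_S$ be obtained from $\phi$ by replacing
all atoms outside $S$ with $\top$. Then $\phi_S\equiv\langle S\rangle_0$, and
$\phi$ entails $\phi_S$. We call $S$ \emph{sufficient} if $\phi_S\equiv\phi$.

\subsection{Admissible sets}

We first give a description of the proof system that does not mention
locations.

\begin{definition}
A set of variables is \emph{admissible} if it is contained in
$\free(\phi(i))$ for some location $i$. Let $\Adm_k$ be the family of
admissible sets of size at most $k$. Let $\Lk_k(\phi)$ be the smallest set of
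formulas that contains:
\begin{itemize}
\item each atom of $\phi$ having at most $k$ variables;
\item $\theta_1\wedge\theta_2$, whenever it contains $\theta_1$ and $\theta_2$
and $\free(\theta_1)\cup\free(\theta_2)\in\Adm_k$;
\item $\exists v\,\theta$, whenever it contains $\theta$ and
$v\in\free(\theta)$;
\item $\forall y\,\theta$, whenever it contains $\theta$ and
$y=\max\free(\theta)$ is universally quantified in $\phi$.
\end{itemize}
\end{definition}

The family $\Adm_k$ is closed under subsets, and it contains $\free(\theta)$
for each $\theta\in\Lk_k(\phi)$.

\begin{lemma}\label{lemma:formulas}
The constraints that occur in proofs of width at most $k$ on $(\phi,\relb)$ are
exactly those defined over $\relb$ by formulas in $\Lk_k(\phi)$. Hence
$(\phi,\relb)$ is $k$-judge-consistent if and only if $\relb$ satisfies every
sentence in $\Lk_k(\phi)$.
\end{lemma}

\begin{proof}
Let $V$ be non-empty and admissible, and let $j(V)$ be the child of the
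location at which $\max V$ is quantified. If $V\subseteq\free(\phi(i))$, then
the quantifiers of the variables in $V$ all lie above $i$, and the lowest of
them is that of $\max V$. So all variables of $V$ are free at every location on
the path from $j(V)$ to $i$. It follows that (flow) can move a constraint on
$V$ between any two locations at which $V$ is free. The same is clear for
$V=\emptyset$.

Thus two derived constraints can be joined exactly when the union of their
variable sets is admissible. A universal variable $y\in V$ can be eliminated
exactly when $V$ is free at the child of its quantifier, that is, when
$y=\max V$. Projection corresponds to repeated existential quantification. The
first claim follows by induction in each direction. For the second, a formula
defines an empty constraint exactly when its existential closure is false.
\end{proof}

\subsection{Blocks}

\begin{definition}
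Fix $S\subseteq\At$. Let $y$ be either $0$ or a universal variable. Call two
atoms of $S$ adjacent if they share an existential variable greater than $y$,
and call the resulting connected components the \emph{$y$-components}. A
\emph{block} of $S$ is a pair $b=(y_b,C_b)$ in which $C_b$ is a
$y_b$-component, and either $y_b=0$ or $y_b$ occurs in $C_b$. A block $c$ is
\emph{below} $b$ if $y_b<y_c$ and $C_c\subseteq C_b$.
\end{definition}

For $y<y'$, the $y'$-components refine the $y$-components. Hence distinct
blocks that share an atom are comparable, and the blocks form a forest whose
roots are the blocks with $y_b=0$. We use the following terms for a block $b$.
\begin{itemize}
\item The \emph{inner variables} of $b$ are the existential variables greater
than $y_b$ that occur in $C_b$. Every atom of $S$ containing one of them
belongs to $C_b$.
\item $X_b$ is the set of inner variables of $b$ that are not inner variables
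of a child of $b$.
\item $Y_b$ is the set of variables $v\leq y_b$ that occur in $C_b$. It is
empty if $b$ is a root, and otherwise its maximum is $y_b$. It may contain
variables of both kinds.
\item The \emph{own atoms} of $b$ are the atoms of $C_b$ that belong to no
child. The \emph{parts} of $b$ are its own atoms and its children.
\item The \emph{local edge} of an own atom $\alpha$ is $\vars(\alpha)$, and
that of a child $c$ is $e_c=Y_c\setminus\{y_c\}$.
\end{itemize}

\begin{lemma}\label{lemma:blocks}
Let $b$ be a block.
\begin{enumerate}
\item The local edge of a part of $b$ consists of exactly those variables of
$X_b\cup Y_b$ that occur in the part. In particular, the union of the local
edges is $X_b\cup Y_b$.
\item If $X_b=\emptyset$, then $b$ has only one part. Otherwise, every local
edge meets $X_b$, and the intersections of the local edges with $X_b$ form a
connected hypergraph on $X_b$.
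\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $v$ occur in an atom $\alpha$ of the part. Suppose that
$v\in X_b\cup Y_b$. If the part is an own atom, then $v$ is in its local edge.
If the part is a child $c$, then either $v\leq y_b$, or $v$ is existential and
not inner for $c$. In both cases $v<y_c$, so $v\in e_c$.

Conversely, suppose that $v$ is in the local edge. If $v\leq y_b$, then
$v\in Y_b$, so assume $v>y_b$. The atom $\alpha$ lies in no child $c$ with
$y_c\leq v$. If $v$ were universal, the $v$-component of $\alpha$ would give a
block below $b$, and hence such a child. So $v$ is an inner variable of $b$. If
it were inner for a child $c$, then $\alpha\in C_c$ and $y_c<v$. Thus
$v\in X_b$.

(2) An inner variable of $b$ that occurs in two different parts is not inner
for any child, so it lies in $X_b$. Since $C_b$ is a $y_b$-component, the parts
are connected under the relation of sharing a variable of $X_b$. Both claims
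now follow from (1).
\end{proof}

\begin{definition}
Let $H_b$ be the hypergraph on $X_b\cup Y_b$ whose edges are $Y_b$ and the
local edges of the parts of $b$. A \emph{$k$-decomposition} of $S$ provides,
for each block $b$ of $S$, a tree decomposition of $H_b$ with all bags in
$\Adm_k$.
\end{definition}

Here, admissibility always refers to the full sentence $\phi$. Note also that
admissible sets, blocks, and $k$-decompositions do not depend on which relation
symbols the atoms carry.

Put $\psi_b=\langle C_b\rangle_{y_b}$, a formula with free variables $Y_b$.

\begin{lemma}\label{lemma:normal}
The sentence $\phi_S$ is equivalent to the conjunction of the $\psi_b$ over the
roots $b$. For every block $b$,
\[
\psi_b\;\equiv\;\exists X_b\Bigl(\bigwedge_{\alpha}\alpha\;\wedge\;
\bigwedge_{c}\forall y_c\,\psi_c\Bigr),
\]
where $\alpha$ ranges over the own atoms and $c$ over the children of $b$.
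\end{lemma}

\begin{proof}
Different roots share no existential variable, and universal quantifiers
distribute over conjunction. This gives the first claim. For the second, we
show for $t=n,n-1,\ldots,y_b$ that
\[
\langle C_b\rangle_t\;\equiv\;
\exists X_b^{>t}\Bigl(\bigwedge_\alpha\alpha\wedge
\bigwedge_{c:\,y_c>t}\forall y_c\,\psi_c\Bigr)
\;\wedge\bigwedge_{c:\,y_c\leq t}\langle C_c\rangle_t ,
\]
where $X_b^{>t}=\{x\in X_b: x>t\}$. This is immediate for $t=n$. Let $t>y_b$,
and apply $Q_t$ to both sides. By Lemma~\ref{lemma:blocks}, the free variables
of the first conjunct on the right lie in $X_b\cup Y_b$.

If $t$ is universal, it is not free in the first conjunct, and $Q_t$
distributes over the others. Those with $y_c=t$ become $\forall y_c\,\psi_c$.
Their free variables are less than $t$, so they can be moved into the scope of
$\exists X_b^{>t}$. If $t\in X_b$, then $t$ occurs in no $C_c$ with
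$y_c\leq t$, and $Q_t$ can be moved onto the first conjunct. If $t$ is any
other existential variable, it is not free in the first conjunct and occurs in
at most one of the other conjuncts, onto which $Q_t$ can be moved. In each case
we obtain the equivalence for $t-1$, up to vacuous quantifiers.
\end{proof}

We end this section by recording what follows from the presence, and from the
absence, of a $k$-decomposition.

\begin{lemma}\label{lemma:upper}
If a non-empty set $S$ has a $k$-decomposition, then $\phi_S$ is equivalent to
a sentence in $\Lk_k(\phi)$.
\end{lemma}

\begin{proof}
Working up the forest, we construct $\theta_b\in\Lk_k(\phi)$ with
$\theta_b\equiv\psi_b$ and $\free(\theta_b)=Y_b$. Each own atom of $b$ has its
variables in a bag, so it is in $\Lk_k(\phi)$. For each child $c$ we have
$\forall y_c\,\theta_c\in\Lk_k(\phi)$, since $y_c=\max Y_c$. Assign each of
these formulas to a node of the tree decomposition of $H_b$ whose bag contains
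its local edge, and root the tree at a node whose bag contains $Y_b$.

Process the nodes from the leaves to the root. At a node, conjoin the formulas
assigned to it and those produced at its children, if there are any. Then
existentially quantify the free variables that are not in the parent's bag or,
at the root, not in $Y_b$. Every set of free variables that arises is contained
in a bag, so the final formula $\theta_b$ is in $\Lk_k(\phi)$. By the subtree
condition, no variable of $Y_b$ is quantified, and each variable of $X_b$ is
quantified once, with all of its occurrences in scope. So
$\theta_b\equiv\psi_b$ by Lemma~\ref{lemma:normal}. Finally, conjoin the
sentences $\theta_b$ over the roots $b$.
\end{proof}

\begin{lemma}\label{lemma:critical}
Suppose that $S$ has no $k$-decomposition and that each of its atoms has at
most $k$ variables. Then there is a block $b$ such that $H_b$ has no tree
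decomposition with all bags in $\Adm_k$, every local edge of $b$ is in
$\Adm_k$, and $X_b\neq\emptyset$.
\end{lemma}

\begin{proof}
Choose a lowest block $b$ with the first property. For each child $c$, the set
$Y_c$ is contained in a bag from $\Adm_k$, so $e_c\in\Adm_k$. The local edges
of own atoms are in $\Adm_k$ by assumption. If $X_b$ were empty, the unique
local edge would equal $Y_b$ and would give a tree decomposition with one bag.
\end{proof}

\section{Characterization of judge width}\label{sect:main}

The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $\phi$ be a qc-sentence and let $k\geq 1$. The following are equivalent.
\begin{enumerate}
\item $k$-judge-consistency decides $\phi$.
\item Some sufficient set of atoms of $\phi$ has a $k$-decomposition.
\item The sentence $\phi$ is logically equivalent to a sentence in
$\Lk_k(\phi)$.
\end{enumerate}
\end{theorem}

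Let $\phi^*$ be obtained from $\phi$ by giving each atom $\alpha$ its own new
relation symbol $R_\alpha$, of the same arity as its original symbol. We write
$\phi^*_S$ and $\psi^*_b$ accordingly. The only sufficient set of $\phi^*$ is
$\At$, as one sees by making one relation empty and all others full.

\begin{example}\label{ex:grid}
For $r\geq 2$, consider the prenex sentence
\[
\phi=\forall y\,\exists z\,\exists (x_{i,j})_{i,j\in[r]}\Bigl(E(y,z)\wedge
\bigwedge_{i<r,\;j\leq r}E(x_{i,j},x_{i+1,j})\wedge
\bigwedge_{i\leq r,\;j<r}E(x_{i,j},x_{i,j+1})\Bigr).
\]
A model of $\forall y\exists z\,E(y,z)$ has an infinite directed walk, and we
can send $x_{i,j}$ to its $(i+j)$th vertex. So $\{E(y,z)\}$ is sufficient, and
$\jw(\phi)=2$. On the other hand, the $r\times r$ grid is the hypergraph of a
block of $\At$, so $\jw(\phi^*)\geq r+1$. The sentences $\phi$ and $\phi^*$
have the same Q-width, which is therefore at least $r+1$ by
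\cite[Theorem 5.5]{Chen14}.
\end{example}

\begin{example}\label{ex:nonprenex}
For $r\geq 2$, consider
\[
\phi=\exists x_1\cdots\exists x_r\Bigl(
\bigl(\exists z\bigwedge_{i\in[r]}E_i(x_i,z)\bigr)\wedge
\bigl(\exists z'\bigwedge_{i\in[r]}E'_i(x_i,z')\bigr)\Bigr).
\]
Only $\At$ is sufficient. It has one block, whose hypergraph is $K_{2,r}$, so
every prenex form of $\phi$ has judge width $3$. In $\phi$ itself, no
admissible set contains both $z$ and $z'$. If the subtrees of $z$ and $z'$ in a
tree decomposition are disjoint, then every $x_i$ lies in all bags on the
shortest path between them, including a bag that contains $z$. Hence
$\jw(\phi)=r+1$.
\end{example}

The proof of Theorem~\ref{thm:main} has two steps. The first is a lower bound
for $\phi^*$.

\begin{theorem}\label{thm:consistent}
If $S\subseteq\At$ has no $k$-decomposition, then there is a finite structure
$\reld$ such that $(\phi^*,\reld)$ is $k$-judge-consistent and
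$\reld\not\models\phi^*_S$.
\end{theorem}

Its proof is given in Appendix~\ref{app:consistent}. The second step passes
from $\phi^*$ to $\phi$.

\subsection{Repeated relation symbols}

Let $M$ be the set of maps $h:\At\to\At$ such that $\alpha$ and $h(\alpha)$
always have the same relation symbol in $\phi$. For $h\in M$, let $\phi^h$ be
obtained from $\phi$ by giving each atom $\alpha$ the symbol $R_{h(\alpha)}$,
and leaving its variables unchanged. Thus $\phi^{\mathrm{id}}=\phi^*$. By
\emph{forgetting subscripts}, we mean replacing each $R_\alpha$ with the
original symbol of $\alpha$. This turns every $\phi^h$ into $\phi$.

\begin{definition}
Let $(\reld_h)_{h\in M}$ be structures on the signature of $\phi^*$. Their
\emph{merged product} is the structure on the signature of $\phi$ that has the
universe of $\prod_h\reld_h$, and in which $R$ is the union of the relations
$R_\alpha$ of this product, taken over the atoms $\alpha$ with symbol $R$.
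\end{definition}

\begin{lemma}\label{lemma:product}
Let $\relb$ be the merged product of $(\reld_h)_{h\in M}$.
\begin{enumerate}
\item If a qc-sentence holds in every $\reld_h$, then the sentence obtained
from it by forgetting subscripts holds in $\relb$.
\item If $\reld_h\not\models\phi^h$ for every $h\in M$, then
$\relb\not\models\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because qc-sentences are preserved by products and by the
addition of tuples. For the second, write all sentences with the prefix
$Q_1\cdots Q_n$, and consider the evaluation game for $\phi$ on $\relb$. In
each coordinate $h$, let the universal player follow a winning strategy for
$\phi^h$ on $\reld_h$. Suppose that a resulting assignment satisfies all atoms
of $\phi$. For each atom $\alpha$, choose an atom $g(\alpha)$ with the same
symbol such that the tuple assigned to $\alpha$ belongs to $R_{g(\alpha)}$ in
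the product. Then $g\in M$, and coordinate $g$ of the assignment satisfies all
atoms of $\phi^g$ in $\reld_g$. This contradicts the choice of strategy in that
coordinate.
\end{proof}

\begin{lemma}\label{lemma:retract}
For each $h\in M$, either some finite model of $\phi^*$ falsifies $\phi^h$, or
there is a sufficient set $S$ of $\phi$ such that $\phi^h$ entails $\phi^*_S$.
\end{lemma}

\begin{proof}
If the first alternative fails, then $\phi^*$ entails $\phi^h$ by
Theorem~\ref{thm:BM}. Entailment is preserved when relation symbols are
substituted for relation symbols. Substituting $R_{h^i(\alpha)}$ for each
$R_\alpha$, we find that $\phi^{h^i}$ entails $\phi^{h^{i+1}}$ for all $i$.
Choose a positive power $g$ of $h$ with $g\circ g=g$, and let $S$ be its image.
Then both $\phi^*$ and $\phi^h$ entail $\phi^g$.

Since $g$ fixes $S$ pointwise, deleting the atoms outside $S$ from $\phi^g$
gives $\phi^*_S$. Hence $\phi^h$ entails $\phi^*_S$. To see that $S$ is
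sufficient, take a model of $\phi^*_S$ and make $R_\alpha$ full for all
$\alpha\notin S$. The result satisfies $\phi^*$, and so it satisfies $\phi^g$.
As $\phi^g$ does not mention the altered relations, the original model
satisfies $\phi^g$ too. Thus $\phi^*_S$ entails $\phi^g$. Forgetting
subscripts, $\phi_S$ entails $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A sufficient set is non-empty, so (2) implies (3) by Lemma~\ref{lemma:upper}.
By Lemma~\ref{lemma:formulas} and soundness, (3) implies (1).

Suppose that (2) fails. For each $h\in M$, we choose a finite $\reld_h$ such
that $(\phi^*,\reld_h)$ is $k$-judge-consistent and
$\reld_h\not\models\phi^h$. In the first case of Lemma~\ref{lemma:retract}, the
model given there serves, by soundness. In the second case, the set $S$ has no
$k$-decomposition, and the structure of Theorem~\ref{thm:consistent} serves.

Let $\relb$ be the merged product, which is finite. Each sentence in
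$\Lk_k(\phi)$ arises from one in $\Lk_k(\phi^*)$ by forgetting subscripts. By
Lemmas~\ref{lemma:formulas} and~\ref{lemma:product}(1), the instance
$(\phi,\relb)$ is $k$-judge-consistent. By Lemma~\ref{lemma:product}(2), we
have $\relb\not\models\phi$. So (1) fails.
\end{proof}

\subsection{Recognition and proof size}

\begin{theorem}\label{thm:np}
Given a qc-sentence $\phi$ and $k\geq 1$, it is NP-complete to decide whether
$k$-judge-consistency decides $\phi$. The problem remains NP-hard for each
fixed $k\geq 3$.
\end{theorem}

\begin{proof}
For membership, guess $S$, a certificate that $\phi_S$ entails $\phi$
(Theorem~\ref{thm:BM}), and a $k$-decomposition of $S$. The blocks can be
computed in polynomial time, and admissibility is checked by inspecting the
locations. After contracting tree edges whose bags are nested, each tree
decomposition has at most $n+1$ nodes.

Hardness already holds for conjunctive queries (compare~\cite{DKV}). Given a
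graph $G$, let $\phi$ be the prenex existential sentence with atoms $E(u,v)$
and $E(v,u)$ for each edge $uv$ of the disjoint union of $G$ and $K_k$. If $G$
is $k$-colourable, the atoms of $K_k$ form a sufficient set with a
$k$-decomposition. Conversely, if a sufficient set $S$ has a $k$-decomposition,
then its graph has treewidth less than $k$ and so is $k$-colourable. Then
$K_k\models\phi_S$, hence $K_k\models\phi$, and $G$ is $k$-colourable.
\end{proof}

Define the \emph{size} of a proof as the sum of $1+|F|$ over its judgements
$(i,V,F)$. Let $s_\phi(N)$ be the least number such that $(\phi,\relb)$ has a
refutation of at most that size whenever $\relb\not\models\phi$ and every sort
of $\relb$ has at most $N$ elements. No bound is placed on the width of these
refutations.

\begin{theorem}\label{thm:size}
Let $w=\jw(\phi)\geq 2$, and suppose that every atom of $\phi$ has fewer than
$w$ variables. Then $s_\phi(N)=\Theta(N^w)$, with constants depending on
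$\phi$.
\end{theorem}

\begin{proof}
Fix a sentence in $\Lk_w(\phi)$ equivalent to $\phi$. By the proof of
Lemma~\ref{lemma:formulas}, it gives refutations whose number of judgements
does not depend on the structure. Each judgement lists at most $N^w$
assignments.

For the lower bound, fix a finite $\relb\not\models\phi$ such that
$(\phi,\relb)$ is $(w-1)$-judge-consistent. Let $\relb_m$ have the sorts
$B_s\times[m]$, with relations that ignore second components. Each qc-formula
defines over $\relb_m$ the preimage of what it defines over $\relb$. By
Lemma~\ref{lemma:formulas}, the instance $(\phi,\relb_m)$ is false and
$(w-1)$-judge-consistent, and each non-empty derivable constraint on at least
$w$ variables has at least $m^w$ assignments.

In any refutation of this instance, consider the first judgement with at least
$w$ variables. It is not obtained by (atom), so it is the join of constraints
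$(U_1,F_1)$ and $(U_2,F_2)$ derived in width less than $w$. If it were empty,
then the join of their projections to $U_1\cap U_2$ would be empty as well,
contradicting consistency. So it lists at least $m^w$ assignments. Now take
$m=\lfloor N/\max_s|B_s|\rfloor$.
\end{proof}

Some hypothesis on atoms is needed here: the sentence
$\exists x_1\cdots\exists x_w\,R(x_1,\ldots,x_w)$ has judge width $w$, but a
single empty judgement refutes it whenever it is false.

\section{Prenex sentences and counting logic}\label{sect:prenex}

Let $\Ck^k$ be the class of formulas of width at most $k$ built from atoms and
equalities by negation, arbitrary (possibly infinite) conjunctions, and the
counting quantifiers $\exists^{\geq m}$. Up to equivalence, it includes all
first-order formulas of width at most $k$.

\begin{theorem}\label{thm:prenex}
Let $\phi$ be a prenex qc-sentence and let $k\geq 1$. The following are
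equivalent.
\begin{enumerate}
\item $k$-judge-consistency decides $\phi$.
\item The sentence $\phi$ is logically equivalent to a qc-sentence of width at
most $k$.
\item The sentence $\phi$ is equivalent on finite structures to a sentence of
$\Ck^k$.
\end{enumerate}
\end{theorem}

For the proof we use Hella's bijective game~\cite{Hella}, in the following
form. Regard different sorts as disjoint. Write $\relb\approx_k\relb'$ if there
is a non-empty set $\mathcal I$ of sort-preserving partial isomorphisms from
$\relb$ to $\relb'$, each defined on at most $k$ elements, with two properties:
\begin{itemize}
\item $\mathcal I$ is closed under restriction;
\item for each $\rho\in\mathcal I$ defined on fewer than $k$ elements and each
sort $s$, there is a bijection $\gamma:B_s\to B'_s$ such that
$\rho\cup\{(d,\gamma(d))\}\in\mathcal I$ for all $d\in B_s$.
\end{itemize}
In this case $\relb$ and $\relb'$ satisfy the same sentences of $\Ck^k$.
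Indeed, by induction on formulas, the members of $\mathcal I$ preserve all
formulas of $\Ck^k$; at a quantifier, one restricts to the values of the free
variables and uses $\gamma$.

\begin{theorem}\label{thm:counting}
Let $\phi$ be prenex. If $S\subseteq\At$ has no $k$-decomposition, then there
are finite structures $\reld\approx_k\reld'$ with $\reld\models\phi^*$ and
$\reld'\not\models\phi^*_S$.
\end{theorem}

The proof is given in Appendix~\ref{app:counting}.

\begin{proof}[Proof of Theorem~\ref{thm:prenex}]
By Theorem~\ref{thm:main}, (1) implies (2). Clearly (2) implies (3). Suppose
that (1) fails, so that no sufficient set has a $k$-decomposition. For each
$h\in M$, we choose finite structures $\reld_h\approx_k\reld'_h$ with
$\reld_h\models\phi^*$ and $\reld'_h\not\models\phi^h$. In the first case of
Lemma~\ref{lemma:retract}, take both to be the model given there. In the second
case, use Theorem~\ref{thm:counting}. Let $\relb$ and $\relb'$ be the two
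merged products. By Lemma~\ref{lemma:product}, we have $\relb\models\phi$ and
$\relb'\not\models\phi$.

Let $\mathcal I_h$ witness $\reld_h\approx_k\reld'_h$. Let $\mathcal I$ consist
of the sets of at most $k$ pairs of elements, from $\relb$ and $\relb'$
respectively, whose projection to coordinate $h$ lies in $\mathcal I_h$ for
every $h$. Equality and the relations $R_\alpha$ are determined coordinatewise.
So the members of $\mathcal I$ are partial isomorphisms of the products, and
hence of the merged products. The set $\mathcal I$ contains the empty map and
is closed under restriction, and the required bijections are the products of
the bijections in the coordinates. Thus $\relb\approx_k\relb'$, and (3) fails.
\end{proof}

The first corollary strengthens \cite[Theorem 5.5]{Chen14}.

\begin{corollary}
Let $\phi$ be a qc-sentence. All prenex qc-sentences equivalent to $\phi$ have
the same judge width, which is at most $\jw(\phi)$. For fixed $k$, the
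polynomial-time procedure that prenexes $\phi$ and checks $k$-judge-consistency
is correct on all finite structures if and only if $\phi$ is definable in
$\Ck^k$ on finite structures.
\end{corollary}

\begin{proof}
Conditions (2) and (3) of Theorem~\ref{thm:prenex} are invariant under logical
equivalence. By Theorem~\ref{thm:main}, condition (2) holds for $k=\jw(\phi)$.
The running time is given by \cite[Theorem 5.4]{Chen14}.
\end{proof}

\begin{corollary}\label{cor:core}
Let $\phi$ be a qc-sentence, let $S$ be any inclusion-minimal sufficient set,
and let $k\geq 1$. The following are equivalent.
\begin{enumerate}
\item $\phi$ is definable on finite structures in width at most $k$.
\item $\phi^*_S$ is definable on finite structures in width at most $k$.
\item For every block $b$ of $S$, the treewidth of $H_b$ is less than $k$.
\end{enumerate}
Here, definability may be by a qc-sentence, a first-order sentence, or a
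sentence of $\Ck^k$. The least such $k$, and an equivalent qc-sentence of width
at most $k$, can be computed from $\phi$.
\end{corollary}

\begin{proof}
The prenex sentence $\langle S\rangle_0$ is equivalent to $\phi$, and its only
sufficient set is $S$. Its starred version is equivalent to $\phi^*_S$, and
again its only sufficient set is $S$. In a prenex sentence, every set of
variables occurring in atoms is admissible. So, for both sentences, (3) says
that $S$ has a $k$-decomposition, and Theorems~\ref{thm:main}
and~\ref{thm:prenex} apply. A set $S$ can be found using
Theorem~\ref{thm:BM}, and the construction of Lemma~\ref{lemma:upper} is
effective.
\end{proof}

By \cite[Theorem 1.1]{CMT}, the rewriting rules of~\cite{CM} transform
$\phi^*_S$, which has no repeated symbols, into a sentence of minimum
first-order width. These rules do not depend on relation symbols. By
Corollary~\ref{cor:core}, the same steps transform $\phi_S$ into a sentence
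that has minimum width among all first-order sentences equivalent to $\phi$.
This proves the conjecture of~\cite{CMT}, with $\phi_S$ as the core.

\appendix

\section{Proof of Theorem~\ref{thm:consistent}}\label{app:consistent}

If some $\alpha\in S$ has more than $k$ variables, make $R_\alpha$ empty and
all other relations full. Then $\phi^*_S$ is false, while every sentence in
$\Lk_k(\phi^*)$ is true, since none mentions $R_\alpha$.

Otherwise, let $b$ be the block given by Lemma~\ref{lemma:critical}. Write
$X=X_b$, $Y=Y_b$, $y=y_b$, and $W=X\cup Y$, and let $\mathcal K$ consist of the
subsets of $W$ that lie in $\Adm_k$. Given sets $P[U]$ of assignments on $U$,
for $U\in\mathcal K$, a \emph{solution} of $P$ is an assignment on $W$ whose
restriction to each local edge $e$ lies in $P[e]$.

We will give each variable $v$ its own finite non-empty domain $D_v$, and
specify which assignments each atom accepts. This suffices. To obtain a
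structure, give each sort the universe $\prod_v D_v$, and let $R_\alpha$ read
only coordinate $v$ in each argument place that $v$ occupies in $\alpha$. Every
qc-formula built from the atoms of $\phi^*$ is then evaluated as if each $v$
ranged over $D_v$.

\paragraph{\bf Step 1: a locally consistent family.}
We use the following result. In its statement, edges are non-empty and every
vertex lies in an edge.

\begin{theorem}[Otto~\cite{Otto}]\label{thm:otto}
For every finite non-empty hypergraph $(W,\mathcal E)$ and every $N$, there are
a finite non-empty hypergraph $(\widehat W,\widehat{\mathcal E})$ and a map
$\pi:\widehat W\to W$ such that:
\begin{enumerate}
\item $\pi$ maps each edge in $\widehat{\mathcal E}$ bijectively onto an edge
in $\mathcal E$;
\item for all $\hat e\in\widehat{\mathcal E}$ and $e\in\mathcal E$, there is
$\hat e'\in\widehat{\mathcal E}$ with $\pi(\hat e')=e$ and
$\pi(\hat e\cap\hat e')=\pi(\hat e)\cap e$;
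\item for each $Z\subseteq\widehat W$ with $|Z|\leq N$, the hypergraph on $Z$
with edges $\hat e\cap Z$ is acyclic, that is, it has a tree decomposition in
which every bag is contained in an edge.
\end{enumerate}
\end{theorem}

Apply this with $N=|W|$, where $\mathcal E$ consists of the non-empty sets that
are in $\mathcal K$ or are subsets of $Y$. For
$U\in\mathcal E\cup\{\emptyset\}$, let $P_1[U]$ be the set of maps
$f:U\to\widehat W$ such that $\pi\circ f$ is the identity and $f(U)$ is
contained in an edge.

We have $P_1[V]\res U=P_1[U]$ whenever $U\subseteq V\in\mathcal E$. One
inclusion is clear. For the other, let $f\in P_1[U]$ with
$f(U)\subseteq\hat e$, and take $\hat e'$ over $V$ as in (2). Since $\pi$ is
injective on $\hat e$, we get $f(U)\subseteq\hat e'$, so the inverse of
$\pi\res\hat e'$ extends $f$. In particular, all sets $P_1[U]$ are non-empty.
Fix $a\in P_1[Y]$.

\begin{lemma}\label{lemma:nosolution}
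No solution of $P_1$ extends $a$.
\end{lemma}

\begin{proof}
Suppose that $f$ is such a solution. Apply (3) to $Z=f(W)$, on which $\pi$ is a
bijection to $W$. This gives a tree decomposition of $H_b$ in which each bag is
in $\mathcal K$ or is a subset of $Y$. By Lemma~\ref{lemma:blocks}, the nodes
whose bags meet $X$ form a subtree, and this subtree meets the subtree of each
$v\in Y$. The latter subtrees meet one another, since $Y$ is an edge. Pairwise
intersecting subtrees have a common node, so some bag contains $Y$ and meets
$X$. That bag must be in $\mathcal K$. Hence $Y\in\mathcal K$, and all bags are
in $\Adm_k$, contrary to the choice of $b$.
\end{proof}

\paragraph{\bf Step 2: making all assignments on $Y$ consistent.}
The set $Y$ may contain universal variables, so the family must not restrict
their values. Let $\ell$ be the number of children of $b$.

\begin{lemma}\label{lemma:family}
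There are finite non-empty domains $D_v$ for $v\in W$, and sets $P[U]$ of
assignments for $U\in\mathcal K$, such that:
\begin{itemize}
\item[(a)] If $U\subseteq Y$, then $P[U]$ contains all assignments on $U$.
\item[(b)] If $U\subseteq V\in\mathcal K$, then $P[V]\res U=P[U]$. Moreover,
when extending a member of $P[U]$ to a member of $P[V]$, one can avoid any
$\ell$ prescribed values at each new variable.
\item[(c)] If $Y=\emptyset$, then $P$ has no solution. Otherwise, each
assignment on $Y\setminus\{y\}$ has an extension to $Y$ that no solution of $P$
extends.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=|Y|$ and $m=2q+1$. For $x\in X$, let $D_x=[m]\times\pi^{-1}(x)$. For
$v\in Y$, consider $m$-tuples over $\pi^{-1}(v)\cup\{\bot\}$, and say that a
tuple \emph{deviates} at the positions where it differs from $a(v)$. Let $D_v$
consist of the tuples that deviate at no more than one position if $v\neq y$,
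and at no more than $q$ positions if $v=y$.

Let $f$ be an assignment on a subset of $W$, and suppose that all of its values
on $X$ have first component $j$. Define $f^j$ by taking second components on
$X$ and $j$th entries on $Y$. Let $P[U]$ consist of the assignments $f$ on $U$
such that, for some $j\in[m]$, the map $f^j$ is defined and lies in $P_1[U]$.

For (a), the values of an assignment $f$ on $U\subseteq Y$ deviate at fewer
than $m$ positions in total. Hence $f^j=a\res U$ for some $j$.

For the first claim of (b), closure under restriction is clear. If
$f^j\in P_1[U]$, extend $f^j$ to $g\in P_1[V]$. Give each new $x\in X$ the
value $(j,g(x))$. Give each new $v\in Y$ the tuple that has $g(v)$ at position
$j$ and $a(v)$ elsewhere.

For (c), let $f$ be a solution of $P$. By Lemma~\ref{lemma:blocks}(2), all of
its values on $X$ have the same first component $j$, and $f^j$ is a solution of
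$P_1$. If $Y=\emptyset$, this contradicts Lemma~\ref{lemma:nosolution}.
Otherwise, given values on $Y\setminus\{y\}$, assign to $y$ the tuple that has
$\bot$ wherever one of these values deviates, and $a(y)$ elsewhere. This tuple
is in $D_y$. If $f$ extends the resulting assignment, then $f^j(y)\neq\bot$,
because $y$ lies in a local edge. So no value on $Y$ deviates at $j$, and $f^j$
extends $a$, again a contradiction.

Finally, replace each $D_v$ by $D_v\times[\ell+1]$, and let membership in
$P[U]$ ignore the new components. This preserves what has been shown and gives
the second claim of (b).
\end{proof}

\paragraph{\bf Step 3: the structure.}
Each own atom $\alpha$ of $b$ accepts the assignments in $P[\vars(\alpha)]$.
Each atom outside $C_b$ accepts everything. The atoms of a child $c$ will
enforce membership in $P[e_c]$ as follows: the variable $y_c$ names an
assignment on $e_c$, and if that assignment is forbidden, the inner variables
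of $c$ must name a variable at which the actual assignment differs from it.

Formally, let $T_c$ be the set of all assignments on $e_c$. A \emph{message}
for $c$ is either a pair $(t,u)$ with $t\in T_c$ and $u\in e_c$, or a pair
$(t,*)$ with $t\in P[e_c]$. The inner variables of $c$ range over the messages
for $c$. Each universal variable greater than $y$ ranges over the product
$\prod_c T_c$, taken over all children of $b$. Each remaining variable outside
$W$ has a one-element domain.

A partial assignment $f$ \emph{fits} a message $(t,u)$ for $c$ if the following
hold, insofar as $f$ is defined on the variables concerned:
\begin{itemize}
\item each inner variable of $c$ has the value $(t,u)$;
\item the $c$-component of $f(y_c)$ is $t$;
\item if $u\neq *$, then $f(u)\neq t(u)$.
\end{itemize}
An atom in $C_c$ accepts the assignments to its variables that fit some message
for $c$. This defines $\reld$.

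\begin{lemma}
$\reld\not\models\phi^*_S$.
\end{lemma}

\begin{proof}
We first show that an assignment $t\notin P[e_c]$ on $e_c$ falsifies
$\forall y_c\,\psi^*_c$. Otherwise, after giving $y_c$ a value with
$c$-component $t$, we can extend $t$ to an assignment satisfying all atoms of
$C_c$. Atoms that share an inner variable of $c$ must use the same message.
Since $C_c$ is a $y_c$-component, a single message serves all of its atoms. As
$y_c$ occurs in $C_c$, this message has the form $(t,u)$, and $u\neq *$ since
$t\notin P[e_c]$. But $u$ occurs in some atom of $C_c$ and has the value
$t(u)$, a contradiction.

By Lemma~\ref{lemma:normal}, every assignment on $Y$ that satisfies $\psi^*_b$
therefore extends to a solution of $P$. On $\reld$, the sentence $\phi^*_S$ is
equivalent to $\psi^*_b$ preceded by the quantifiers of $Y$. If
$Y\neq\emptyset$, the innermost of these is $\forall y$. So the sentence is
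false by Lemma~\ref{lemma:family}(c).
\end{proof}

\begin{lemma}
The instance $(\phi^*,\reld)$ is $k$-judge-consistent.
\end{lemma}

\begin{proof}
Call an assignment $f$ on a set $V\in\Adm_k$ \emph{safe} if
\begin{itemize}
\item[(i)] $f\res(V\cap W)\in P[V\cap W]$, and
\item[(ii)] for each child $c$, the assignment $f$ fits some message for $c$.
\end{itemize}
We observe that if $V$ contains no inner variable of $c$, then (i) implies (ii)
for $c$. To see this, let $t$ be the $c$-component of $f(y_c)$ if $y_c\in V$,
and any member of $T_c$ otherwise. If some $u\in e_c$ lies outside $V$ or has
$f(u)\neq t(u)$, then $f$ fits $(t,u)$. If not, then
$t=f\res e_c\in P[e_c]$, and $f$ fits $(t,*)$. In particular, the empty
assignment is safe.

We show by induction that each $\theta\in\Lk_k(\phi^*)$ is satisfied by all
safe assignments on $\free(\theta)$. By Lemma~\ref{lemma:formulas}, this
suffices. For atoms, the claim holds by the definition of $\reld$. For
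conjunctions, it holds because restrictions of safe assignments are safe.

For existential quantification, we show that a safe $f$ on $U$ has a safe
extension to any $V\in\Adm_k$ containing $U$. For each child $c$, fix a message
$(t_c,u_c)$ that $f$ fits. Assign this message to the new inner variables of
$c$, and assign $(t_c)_c$ to the new universal variables greater than $y$.
Extend $f$ to $V\cap W$ by Lemma~\ref{lemma:family}(b), avoiding the value
$t_c(u_c)$ at $u_c$ whenever $u_c$ is a new variable. Any other new variable
has only one value. The extension satisfies (i) and fits all the chosen
messages.

For universal quantification, let $V\in\Adm_k$, let $z=\max V$ be universal,
and let $f$ be any assignment on $V$ whose restriction to $V\setminus\{z\}$ is
safe. We show that $f$ is safe. If $z\leq y$, then $V\cap W\subseteq Y$ and $V$
contains no inner variable of a child. So $f$ is safe by
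Lemma~\ref{lemma:family}(a) and the observation. If $z>y$, then $z\notin W$, so
(i) holds. Condition (ii) does not involve $z$ for children with $y_c\neq z$.
For a child with $y_c=z$, all inner variables exceed $z$ and so lie outside
$V$, and the observation applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:counting}}\label{app:counting}

In each construction below, all sorts are copies of one set. We specify the
assignments that an atom $\alpha=R(v_1,\ldots,v_r)$ accepts, and let $R_\alpha$
consist of the tuples $(f(v_1),\ldots,f(v_r))$ for accepted $f$. Atoms that are
not mentioned accept everything.

Suppose first that some $\alpha\in S$ has more than $k$ variables. Take
$\vars(\alpha)$ as the universe. In $\reld$, let $\alpha$ accept the
assignments that fix each of its existential variables. In $\reld'$, let it
accept the same assignments except the identity. Then $\reld\models\phi^*$. On
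$\reld'$, the universal player wins the game for $\phi^*_S$ by fixing each
universal variable of $\alpha$. The structures differ in a single tuple, which
has more than $k$ distinct entries. So the identity maps on at most $k$
elements witness $\reld\approx_k\reld'$.

Otherwise, take $b$ from Lemma~\ref{lemma:critical}, and define $X$, $Y$, $y$,
and $W$ as in Appendix~\ref{app:consistent}. Let $\Gamma$ be the graph on $W$
in which two variables are adjacent if they lie in a common edge of $H_b$.
Since $\phi$ is prenex, every subset of $W$ is admissible, so $\Gamma$ has
treewidth at least $k$. A \emph{link} is an edge of $\Gamma$ with at least one
end in $X$. Each link is contained in a local edge. By
Lemma~\ref{lemma:blocks}, the set $X$ is connected in $\Gamma$, and each vertex
of $Y$ has a neighbour in $X$.

Let $m=|Y|+1$. For $j\in[m]$, put $x^j=(x,j)$ for $x\in X$, and $v^j=v$ for
$v\in Y$; we call these the \emph{copies} of the variable. Let $G$ be the graph
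on $Y\cup(X\times[m])$ whose edges are the copies $u^jv^j$ of the links $uv$.
Contracting the first $|Y|$ copies of $X$ onto distinct vertices of $Y$ turns
$Y$ into a clique, so $\Gamma$ is a minor of $G$. Thus $G$ is connected and has
treewidth at least $k$. In particular, it has no isolated vertex.

\paragraph{\bf The structures.}
For each $\chi:V(G)\to\Ftwo$ we define a structure $\reld_\chi$. The universe
does not depend on $\chi$, and consists of:
\begin{itemize}
\item the pairs $(p,a)$, where $p\in V(G)$ and $a$ maps the edges at $p$ to
$\Ftwo$;
\item the \emph{messages}: a blank message, and the pairs $(e,\delta)$ with
$e\in E(G)$ and $\delta\in\Ftwo$;
\item the links.
\end{itemize}
An element is \emph{proper} for $v\in W$ if it is a pair $(p,a)$ in which $p$
is a copy of $v$ and $\sum_e a(e)=\chi(p)$. A message $(e,\delta)$ is \emph{on}
the link of which $e$ is a copy; the blank message is on no link. If $v$ is an
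end of that link, then $(e,\delta)$ \emph{agrees} with an assignment $f$ at $v$
if either $f(v)$ is not proper for $v$, or $f(v)=(p,a)$ with $p\in e$ and
$a(e)=\delta$. The first alternative makes improper values of universal
variables harmless; a similar device appears in \cite[Lemma 2.9]{CMT}.

An assignment \emph{passes} a link if some message on the link agrees with it
at both ends. It is \emph{legal} if it gives proper values to the existential
variables of $W$ on which it is defined. An own atom $\alpha$ of $b$ accepts
the legal assignments that pass all links contained in $\vars(\alpha)$.

For a child $c$, a partial assignment $f$ \emph{fits} a message $\mu$ if the
following hold, insofar as $f$ is defined on the variables concerned:
\begin{itemize}
\item each inner variable of $c$ has the value $\mu$;
\item if $f(y_c)$ is a link contained in $e_c$, then $\mu$ is on that link;
\item if $\mu$ is on a link, then it agrees with $f$ at the ends of that link.
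\end{itemize}
An atom in $C_c$ accepts the legal assignments to its variables that fit some
message.

\begin{lemma}\label{lemma:parity}
Let $\sigma=\sum_{p\in V(G)}\chi(p)$. If $\sigma\not\equiv m\pmod 2$, then
$\reld_\chi\models\phi^*$. If $\sigma\equiv m\pmod 2$, then
$\reld_\chi\not\models\phi^*_S$.
\end{lemma}

\begin{proof}
An assignment on $Y_c$ satisfies $\psi^*_c$ exactly when it is legal and fits
some message. In one direction, the existential player assigns that message to
all inner variables of $c$; here we use that the variables of $W$ occurring in
$C_c$ all lie in $e_c$. In the other, an extension satisfying all atoms of
$C_c$ uses a single message for all of them, as $C_c$ is connected through
inner variables, and every variable of $Y_c$ occurs in one of these atoms. When
the value of $y_c$ is not a link contained in $e_c$, the blank message fits. It
follows that $\forall y_c\,\psi^*_c$ is satisfied by exactly the legal
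assignments on $e_c$ that pass all links contained in $e_c$.

By Lemma~\ref{lemma:normal}, an assignment $g$ on $Y$ thus satisfies $\psi^*_b$
exactly when it has a legal extension to $W$ that passes all links. As $X$ is
connected, such an extension places all variables of $X$ in the same copy
$X\times\{j\}$. For legal $g$ and fixed $j$, an extension is the same thing as
a choice of a bit for each edge meeting $X\times\{j\}$, subject to two
conditions. The bits at each $x^j$ must sum to $\chi(x^j)$, and the bit of an
edge leading to $v\in Y$ is prescribed by $g(v)$ if $g(v)$ is proper.

In a connected graph, bits on the edges can realize given vertex sums if and
only if these sums add up to $0$. Hence, if some value of $g$ is not proper, an
extension exists, since an edge leading to $Y$ has an unprescribed bit. If all
values of $g$ are proper, an extension in copy $j$ exists exactly when
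$s_j(g)=0$, where $s_j(g)$ is the sum of $\sum_{x\in X}\chi(x^j)$ and the bits
that $g$ prescribes between $Y$ and $X\times\{j\}$. In this case, since $G$ has
no edges inside $Y$,
\[
s_1(g)+\cdots+s_m(g)=\sigma .
\]

On $\reld_\chi$, both $\phi^*$ and $\phi^*_S$ are equivalent to $\psi^*_b$
preceded by the quantifiers of $Y$. If $\sigma\not\equiv m$, then the $s_j(g)$
cannot all be $1$. So every legal $g$ satisfies $\psi^*_b$, and the existential
player wins by choosing proper values.

Suppose that $\sigma\equiv m$. If $Y=\emptyset$, then $m=1$ and $s_1=1$, so
$\psi^*_b$ is false. Otherwise, let the universal player choose proper values
on $Y\setminus\{y\}$. The existential player must do the same, or lose. The
vertex $y$ has an edge to each copy of $X$, so there is a value $(y,a)$ for $y$
that makes all the sums $s_j$ equal to $1$. Adding these sums gives
$m\equiv\sigma+\chi(y)+\sum_e a(e)$. Hence $(y,a)$ is proper, and the resulting
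assignment falsifies $\psi^*_b$.
\end{proof}

For a vertex $r$, let $1_r:V(G)\to\Ftwo$ be its indicator function. Changing
$\chi$ by $1_r$ changes $\sigma$, so the following lemma completes the proof of
the theorem. Its argument follows the analysis of the construction
of~\cite{CFI} in terms of treewidth by Dawar and Richerby~\cite{DR}.

\begin{lemma}
For every $\chi$ and every $r_0\in V(G)$, we have
$\reld_\chi\approx_k\reld_{\chi+1_{r_0}}$.
\end{lemma}

\begin{proof}
Give each element a \emph{home} in $V(G)$. The home of $(p,a)$ is $p$, the home
of $(e,\delta)$ is an end of $e$ chosen independently of $\delta$, and the
remaining elements have arbitrary homes. Whether a tuple belongs to a relation
depends on $\chi$ only through the properness of its entries. Hence
$\reld_\chi$ and $\reld_{\chi+1_r}$ agree on all tuples having no entry with
home $r$.

For $J\subseteq E(G)$, let $\tau_J$ be the permutation of each sort that flips,
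in all elements $(p,a)$ and $(e,\delta)$, the bits belonging to edges in $J$.
It fixes the remaining elements and preserves homes. Let $\partial J(p)$ be the
number of edges of $J$ at $p$, modulo $2$. The map $\tau_J$ carries properness
and agreement in $\reld_{\chi'}$ to properness and agreement in
$\reld_{\chi'+\partial J}$, and it preserves the link that a message is on. So
it is an isomorphism between these structures, for every $\chi'$.

By the theorem of Seymour and Thomas~\cite{ST}, a graph of treewidth at least
$k$ has a \emph{haven}: a map $\beta$ assigning to each set $K$ of at most $k$
vertices a component $\beta(K)$ of $G-K$, such that
$\beta(K')\subseteq\beta(K)$ whenever $K\subseteq K'$. Let $\mathcal I$ consist
of the maps $\tau_J\res Z$ for which $|Z|\leq k$ and
\[
\partial J=1_r+1_{r_0}\quad\text{for some } r\in\beta(\home(Z)).
\]
Each of these is a partial isomorphism from $\reld_\chi$ to
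$\reld_{\chi+1_{r_0}}$. Indeed, $\reld_\chi$ and $\reld_{\chi+1_r}$ agree on
$Z$, and $\tau_J$ is an isomorphism from the latter to
$\reld_{\chi+1_{r_0}}$. The set $\mathcal I$ is non-empty since $G$ is
connected, and it is closed under restriction by the monotonicity of $\beta$.

Now let $\tau_J\res Z\in\mathcal I$ with $|Z|<k$, and let $r$ be as above. For
each vertex $p$, choose $r_p\in\beta(\home(Z)\cup\{p\})$. Let $J_p$ be the edge
set of a path from $r$ to $r_p$ inside $\beta(\home(Z))$. This path avoids
$\home(Z)$, so $\tau_{J\triangle J_p}$ coincides with $\tau_J$ on $Z$. Also,
$\partial(J\triangle J_p)=1_{r_p}+1_{r_0}$. On any given sort, define $\gamma$
to act as $\tau_{J\triangle J_p}$ on the elements with home $p$, for each $p$.
Then $\gamma$ is a bijection. For an element $d$ with home $p$, the extension
of $\tau_J\res Z$ by $d\mapsto\gamma(d)$ equals
$\tau_{J\triangle J_p}\res(Z\cup\{d\})$, which lies in $\mathcal I$.
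\end{proof}

\begin{thebibliography}{99}

\bibitem{ABD}
A.~Atserias, A.~Bulatov, and V.~Dalmau.
\newblock On the power of $k$-consistency.
\newblock In {\em Proceedings of ICALP}, pages 279--290, 2007.

\bibitem{AKV}
A.~Atserias, P.~Kolaitis, and M.~Vardi.
\newblock Constraint propagation as a proof system.
\newblock In {\em Proceedings of CP}, 2004.

\bibitem{BC}
S.~Bova and H.~Chen.
\newblock How many variables are needed to express an existential positive
query?
\newblock {\em Theory of Computing Systems}, 63(7), 2019.

\bibitem{BM}
S.~Bova and F.~Mogavero.
\newblock Herbrand property, finite quasi-Herbrand models, and a
Chandra--Merlin theorem for quantified conjunctive queries.
\newblock In {\em Proceedings of LICS}, 2017.

\bibitem{CFI}
J.-Y.~Cai, M.~F\"urer, and N.~Immerman.
\newblock An optimal lower bound on the number of variables for graph
identification.
\newblock {\em Combinatorica}, 12(4):389--410, 1992.

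\bibitem{Chen14}
H.~Chen.
\newblock Beyond Q-resolution and prenex form: A proof system for quantified
constraint satisfaction.
\newblock {\em Logical Methods in Computer Science}, 10(4:14):1--21, 2014.

\bibitem{Chen17}
H.~Chen.
\newblock The tractability frontier of graph-like first-order query sets.
\newblock {\em Journal of the ACM}, 64(4), 2017.

\bibitem{CD05}
H.~Chen and V.~Dalmau.
\newblock From pebble games to tractability: An ambidextrous consistency
algorithm for quantified constraint satisfaction.
\newblock In {\em Proceedings of CSL}, 2005.

\bibitem{CD16}
H.~Chen and V.~Dalmau.
\newblock Decomposing quantified conjunctive (or disjunctive) formulas.
\newblock {\em SIAM Journal on Computing}, 45(6):2066--2086, 2016.

\bibitem{ChenMarx}
H.~Chen and D.~Marx.
\newblock Block-sorted quantified conjunctive queries.
\newblock In {\em Proceedings of ICALP}, 2013.

\bibitem{CM}
H.~Chen and S.~Mengel.
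\newblock Optimally rewriting formulas and database queries: A confluence of
term rewriting, structural decomposition, and complexity.
\newblock In {\em Proceedings of ICDT}, 2024. Full version: arXiv:2411.10229.

\bibitem{CMT}
H.~Chen, F.~Mogavero, and S.~M. Thompson.
\newblock Tight width minimisation of self-join-free quantified conjunctive
queries.
\newblock arXiv:2611.20845, 2026.

\bibitem{DKV}
V.~Dalmau, P.~Kolaitis, and M.~Vardi.
\newblock Constraint satisfaction, bounded treewidth, and finite-variable
logics.
\newblock In {\em Proceedings of CP}, 2002.

\bibitem{DR}
A.~Dawar and D.~Richerby.
\newblock The power of counting logics on restricted classes of finite
structures.
\newblock In {\em Proceedings of CSL}, 2007.

\bibitem{GS}
G.~Greco and F.~Scarcello.
\newblock The power of local consistency in conjunctive queries and constraint
satisfaction problems.
\newblock {\em SIAM Journal on Computing}, 46(3), 2017. See also
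arXiv:1205.3321.

\bibitem{Grohe}
M.~Grohe.
\newblock The complexity of homomorphism and constraint satisfaction problems
seen from the other side.
\newblock {\em Journal of the ACM}, 54(1), 2007.

\bibitem{Hella}
L.~Hella.
\newblock Logical hierarchies in PTIME.
\newblock {\em Information and Computation}, 129(1):1--19, 1996.

\bibitem{Otto}
M.~Otto.
\newblock Highly acyclic groups, hypergraph covers, and the guarded fragment.
\newblock {\em Journal of the ACM}, 59(1), 2012.

\bibitem{ST}
P.~D. Seymour and R.~Thomas.
\newblock Graph searching and a min-max theorem for tree-width.
\newblock {\em Journal of Combinatorial Theory, Series B}, 58(1):22--33, 1993.

\end{thebibliography}

\end{document}
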